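\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALEAD}{\texttt{A-LEAD}$^{\mathtt{uni}}$}
\newcommand{\FAIL}{\mathtt{FAIL}}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\Z}{\mathbb{Z}}

\title{The Threshold for Negligible Bias of \ALEAD{}\\
on Asynchronous Rings is $\Theta(n^{2/7})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \ALEAD, the fair leader election protocol of Abraham, Dolev and
Halpern for $n$ rational agents on an asynchronous unidirectional ring, when
the ids are known and a coalition can communicate only along the ring. Yifrach
and Mansour proved that $\frac14n^{1/4}$ agents can bias it only negligibly and
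that $2n^{1/3}$ agents can dictate the leader. They conjectured that the
protocol is resilient to $\Omega(n^{1/3})$ agents.

We show that the threshold for negligible bias is $\Theta(n^{2/7})$. For large
$n$, no coalition of at most $\frac19n^{2/7}$ agents can raise the probability
of any leader by more than $n^{-5n^{2/7}}$. In contrast, a suitably located
coalition of at most $51n^{2/7}$ agents can raise it by $n^{-12/7}$, at the
price that the election may fail when that leader is not elected. This refutes
the conjecture and improves the resilience bound to the best possible order.
For $51n^{2/7}\le k\le\frac18n^{1/3}$, the largest relative increase that $k$
agents can achieve is between $\Omega((k^3/n)^5)$ and $O(k^3/n)$. The proofs
view a deviation as a hat guessing game in which only a few players may pass.
\end{abstract}

\section{Introduction}

Many distributed systems begin by electing a leader. If the processors belong
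to different owners who care about the result, then a group of them may replace
the prescribed program in order to help a preferred candidate. A fair election
protocol should make this useless even for large groups.

Consider a ring of $n$ processors, in which every processor draws a secret from
$\Z_n$ and the leader is the sum of the secrets. On an asynchronous ring, a
cheater could announce its secret after hearing all the others. The protocol
\ALEAD{} of Abraham, Dolev and Halpern \cite{ADH} prevents this by having each
processor hold every message for one round. Each secret travels around the ring
and is checked by its owner when it returns.

Yifrach and Mansour \cite{YM} asked how large a coalition this protocol
withstands. Let $\bias(n,k)$ be the largest amount by which at most $k$
processors can raise the probability of a leader above $1/n$. They showed that
the bias is exponentially small for $k\le\frac14n^{1/4}$, and that it is
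$1-1/n$ for $k\ge2n^{1/3}$. They conjectured that their attack has the optimal
order: for some constant $\alpha>\frac18$ and all large $n$, no coalition of at
most $\alpha n^{1/3}$ processors gains by deviating
\cite[Conjecture 4.7]{YM}. We show that the bias stops being negligible
strictly between their two bounds.

\bigskip\noindent\textbf{Our Contributions:}
We work in the model of \cite{YM}. The ids are known, computation is unbounded,
and the coalition may be located anywhere but has no side channel. The
following hold for all sufficiently large $n$.
\begin{itemize}
\item If $k\ge51n^{2/7}$, then $\bias(n,k)\ge n^{-12/7}$
(Section~\ref{sec:attack}). So the conjecture is false for every $\alpha>0$,
even if gains of up to $n^{-2}$ are disregarded. The attack is explicit and
deterministic. It may cause the election to fail when the preferred leader is
not elected, which costs nothing to agents who value only that leader.
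\item If $k\le\frac19n^{2/7}$, then $\bias(n,k)\le n^{-5n^{2/7}}$
(Section~\ref{sec:resilience}). Thus the bias jumps from exponentially small to
inverse polynomial when the coalition grows by a constant factor.
\item If $51n^{2/7}\le k\le\frac18n^{1/3}$, then
\[
\Omega\big((k^3/n)^5\big)\ \le\ n\cdot\bias(n,k)\ \le\ O(k^3/n).
\]
In particular, doubling the probability of a leader already takes
$\Omega(n^{1/3})$ processors. For the goal of dictating the leader, the attack
of \cite{YM} is therefore optimal up to a constant factor.
\end{itemize}

\noindent\textbf{Our Techniques:}
The coalition cuts the ring into honest segments. The adversary that feeds a
segment must fix the segment's output before the segment's secrets come back
around the ring. It has then seen all other secrets, so it resembles a player
who sees every hat but its own. The coalition can spare such a player from
guessing by rushing the missing information to it. We think of this as a
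\emph{pass}. We show that, up to a negligible event, the segments that pass in
a successful execution have total length $O(k^3)$.

This does not imply negligible bias for $k\ll n^{1/3}$, because the coalition
may choose who passes according to the secrets. Our attack exploits this
freedom. With $p$ of order $n/k^3$, it forms $p$ blocks of $p$ players. One
dense group of adversaries can let a few entire blocks pass, but must decide
early. A smaller group behind each block decides late, but can serve only one
player. We give a guessing strategy for which these two kinds of help suffice.
Every player needs its own adversary, so we need $p^2=O(k)$, that is,
$k^7=\Omega(n^2)$.

The resilience proof shows that this condition is necessary. Below the
threshold, some stretch of the ring is too long to pass entirely and contains
too few adversaries for late decisions to matter. We identify a player in that
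stretch who must guess, by a rule that does not look at its hat. Its guess is
correct with probability at most $1/n$.

\subsection{Related Work}

The protocol was introduced in \cite{ADH} and reformulated by Afek et al.\
\cite{AGLS}. The closest work is \cite{YM}, and we know of no later improvement
of either of its bounds for \ALEAD. We use two of its ideas. The first is that
adversaries who contribute no secrets have $k$ spare messages each, and can
send zeros to push information forward. The second is that the outgoing
messages of one adversary determine all the secrets, which limits how far it
can run ahead. In \cite{YM} this limit is applied separately at every moment.
We turn it into a budget for the whole execution. Yifrach and Mansour also give
a different protocol, based on a random function, with negligible bias against
$\Theta(\sqrt n)$ processors. Our results concern only \ALEAD.

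Hat guessing with passes is due to Ebert \cite{Ebert}. Feige \cite{Feige} and
Hod and Krzywkowski \cite{HK} study it with restricted visibility, and Ma, Sun
and Yu \cite{MSY} require many players to guess. The double counting in the
proof of Theorem~\ref{thm:relative} is the standard one for such games.

Strategies with few passes are related to large induced subgraphs of Hamming
graphs with small degree. For two colors, Huang's theorem \cite{Huang} gives a
square-root lower bound on the degree. For three or more colors, Tandya
\cite{Tandya} exceeds the independence number with degree one. Asensio et al.\
\cite{AFGK} extend this to imbalanced partitions, using sums in which pairs of
values are merged. Our coloring also merges values of a sum. In addition, it
must give an inverse polynomial advantage and respect the order in which the
ring reveals the hats.

\section{Model}

The processors have ids in $\Z_n$ and lie on a directed ring of reliable FIFO
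links with arbitrary finite delays. A processor acts when it wakes up or
receives a message. It has one incoming link, so its behavior depends only on
its random choices and on the sequence of messages it receives. The schedule
therefore has no effect on the result. The \emph{outcome} is $w\in\Z_n$ if all
processors terminate with output $w$, and is $\FAIL$ otherwise.

In a \emph{deviation}, the members of a coalition, called \emph{adversaries},
run arbitrary strategies, and the other processors are \emph{honest}. A
\emph{rational utility} is a function from outcomes to $[0,1]$ that vanishes on
$\FAIL$.

\begin{definition}
A protocol is \emph{$\epsilon$-$k$-resilient} if, for all rational utilities,
no deviation of $k$ processors raises the expected utility of every one of them
by more than $\epsilon$. For \ALEAD, let $\bias(n,k)$ be the supremum of
$\Pr(\mathit{outcome}=w)-1/n$ over all $w$ and all deviations of at most $k$
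processors.
\end{definition}

\begin{lemma}[{\cite[Lemma 2.4]{YM}}]\label{lem:utility}
If \ALEAD{} is $\epsilon$-$k$-resilient, then $\bias(n,k)\le\epsilon$. If
$\bias(n,k)\le\epsilon$, then it is $(n\epsilon)$-$k$-resilient.
\end{lemma}

\section{The Protocol \ALEAD}

Every processor draws a uniform secret from $\Z_n$ and reads incoming messages
modulo $n$. It sends $n$ messages: its secret, followed by the first $n-1$
messages it receives. One processor, the \emph{origin}, wakes up spontaneously
and sends its $t$-th message after receiving $t-1$ messages. Every other
processor sends its $t$-th message after receiving $t$ messages. A processor
aborts if its $n$-th incoming message is not its own secret. Otherwise it
outputs the sum of its $n$ incoming messages.

We call elements of $\Z_n$ \emph{letters}. Fix a coalition of size $k$, with
$0<k<n$, and let $h=n-k$. An \emph{input} is a choice of the $h$ honest
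secrets.

\begin{definition}
A \emph{station} is a maximal run of consecutive adversaries, viewed as a
single agent. The $\kappa\le k$ stations are numbered modulo $\kappa$ in the
direction of the ring. \emph{Segment $j$} consists of the $l_j\ge1$ honest
processors between stations $j$ and $j+1$. The word $D_j$ lists their secrets,
from the last processor to the first. The word $Y_j$ consists of the letters
that station $j$ sends into segment $j$, ignoring any after the $n$-th.
\end{definition}

A segment is a queue that initially holds $D_j$. The second part of the next
lemma is essentially \cite[Lemma 3.3]{YM}.

\begin{lemma}\label{lem:queue}
\leavevmode
\begin{enumerate}
\item In response to a prefix $Y$ of $Y_j$, segment $j$ delivers the first
$|Y|$ letters of $D_jY$ to station $j+1$. If the segment contains the origin,
it delivers the first $\min(n,|Y|+1)$ letters instead.
\item All processors of segment $j$ output $w$ if and only if $Y_j$ has length
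$n$, ends with $D_j$, and has sum $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each honest processor prefixes its secret to the word it receives. It sends as
many letters as it has received, except that the origin is one letter ahead
until it has sent $n$. This gives the first part. The first processor of the
segment terminates only if $|Y_j|=n$. In that case, the last message received
by the $a$-th processor is letter $n-a+1$ of $Y_j$. So all checks succeed
exactly when $Y_j$ ends with $D_j$, and then every processor receives a cyclic
shift of $Y_j$.
\end{proof}

\section{An Adversarial Attack on \ALEAD}\label{sec:attack}

In this section we prove the following theorem.

\begin{theorem}[Hat Attack]\label{thm:attack}
There is a constant $p_0$ such that the following holds for all integers $n,p$
with $p_0\le p\le n^{1/7}$ and every $w\in\Z_n$. Some coalition of at most
$50(n/p)^{1/3}$ processors has a deviation from \ALEAD{} with
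\[
\Pr(\mathit{outcome}=w)\ \ge\ \frac{1+p^{-5}}{n}.
\]
\end{theorem}

\begin{corollary}\label{cor:attack}
Let $n$ be large and $51n^{2/7}\le k\le n$. Then $\bias(n,k)\ge n^{-12/7}$, and
\ALEAD{} is not $\epsilon$-$k$-resilient for any $\epsilon<n^{-12/7}$. If also
$k\le n^{1/3}$, then $n\cdot\bias(n,k)=\Omega((k^3/n)^5)$.
\end{corollary}
\begin{proof}
Take $p=\max(p_0,\lceil50^3n/k^3\rceil)$, which is at most $n^{1/7}$ for large
$n$. Apply Theorem~\ref{thm:attack} and Lemma~\ref{lem:utility}.
\end{proof}

We first describe the guessing strategy and then implement it on the ring.
Throughout the section $p$ is sufficiently large. Asymptotic notation refers to
$p\to\infty$ and is uniform in $n\ge p^7$.

\subsection{The guessing strategy}

There are $p$ blocks of $p$ players. Every player has an independent uniform
\emph{hat} in $\{0,\dots,n-1\}$. We assign to each block one of $m<n$ colors,
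in such a way that most players can recover their hat from the color and the
other hats of the block. The players will bet that the colors sum to zero
modulo $m$.

Let
\[
r=\lceil p^{7/3}\rceil,\qquad N=r\lceil n/r\rceil,\qquad
G=3\lceil np^{-14/3}\rceil,\qquad m=N-G.
\]
Since $n\ge p^7$, we have $G\ge3r$. Hence
\begin{equation}\label{eq:m}
m\le n-\tfrac23G\le n\,(1-2p^{-14/3}),\qquad\text{and}\qquad
Gpr/n=O(p^{-4/3}).
\end{equation}
Split $\{0,\dots,N-1\}$ into \emph{rows} of $r$ consecutive integers. Choose
$2G(p-1)$ rows and label them by the pairs $(\gamma,q)$ with $1\le\gamma\le2G$
and $1\le q\le p-1$.

For a block with hats $x_1,\dots,x_p$, put
\[
t=(x_1+\dots+x_p)\bmod N,\qquad \pi_q=(x_1+\dots+x_q)\bmod r .
\]
We regard $\pi_q$ as an element of $\Z_r$. Note that $t$ is determined by its
row and by $\pi_p$. If the row of $t$ has no label, the block gets the
\emph{ordinary} color $t$. If the row has label $(\gamma,q)$, the block gets
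the \emph{special} color
\[
\begin{array}{lll}
\text{(A)} & (q+1,\ \gamma,\ \pi_p) & \text{if }\pi_q\ne0\text{ and }q<p-1,\\
\text{(B)} & (q,\ \gamma,\ \pi_p-\pi_{q-1}) & \text{if }\pi_q=0\text{ and }q>1,\\
\text{(C)} & (p,\ \gamma,\ \pi_{p-1}) & \text{if }\pi_q\ne0\text{ and }q=p-1,\\
\text{(D)} & (1,\ \lceil\gamma/2\rceil) & \text{if }\pi_q=0\text{ and }q=1.
\end{array}
\]
The \emph{type} of a special color is its first coordinate. Ordinary colors
have type $0$. There are $G$ colors of type $1$, $2Gr$ of each type
$2,\dots,p-1$, and $2G(r-1)$ of type $p$. So the $2Gr(p-1)$ values in labeled
rows are replaced by $2Gr(p-1)-G$ colors, and there are $m$ colors in all. Fix
any identification of them with $\Z_m$.

\begin{definition}
Player $i$ of a block is \emph{flagged} if $\pi_q=0$ for some $1\le q<i$. A
block is \emph{exceptional} if its color is special or one of its players is
flagged. An assignment of all the hats is \emph{winning} if the $p$ colors sum
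to $0$ in $\Z_m$ and at most $14$ blocks are exceptional.
\end{definition}

Whether player $i$ is flagged depends only on $x_1,\dots,x_{i-1}$.

\begin{lemma}\label{lem:guess}
Suppose that player $i$ is not flagged and that the color of its block does not
have type $i$. Then every change of $x_i$ alone changes the color.
\end{lemma}
\begin{proof}
Take two values of $x_i$ that give this color. Since $N\ge n$, it suffices to
show that they give the same $t$. This is clear for an ordinary color. Type $1$
cannot occur, since it requires $\pi_1=0$, which flags every player $i\ne1$.
For type $p$ we have $i<p$. The color determines the row and $\pi_{p-1}$, hence
$x_i\bmod r$, hence $t$.

Let the type be $q$, with $1<q<p$. The color arises by (A) from row
$(\gamma,q-1)$ or by (B) from row $(\gamma,q)$. If $i>q$, then $\pi_q\ne0$, so
both values use (A), and the color determines $t$. If $i<q$, then
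$v=\pi_p-\pi_{q-1}$ does not depend on $x_i$. The third coordinate of the color
is $v$ under (B) and is $v+\pi_{q-1}\ne v$ under (A). So both values use the
same rule. Under (A) the color determines $t$. Under (B) it determines the row,
and the equation $\pi_q=0$ determines $x_i\bmod r$.
\end{proof}

\begin{lemma}\label{lem:win}
The hats are winning with probability at least $(1+p^{-5})/n$.
\end{lemma}
\begin{proof}
Given $x_1,\dots,x_{p-1}$, each value of $t$ has probability at most $1/n$.
Each value of each $\pi_q$ has probability at most $2/r$. So a block is
exceptional with probability
\[
\theta\le 2Gpr/n+2p/r=O(p^{-4/3}).
\]

Let $\nu$ be the distribution of the color of a block, and let $\nu_0$ be
uniform on $\Z_m$. Given $x_1,\dots,x_{p-1}$, a color of type other than $1$
and $p$ comes from at most two values of $t$. A color of type $1$ or $p$ comes
from at most $2r$ values, and prescribes $\pi_1$ or $\pi_{p-1}$. Thus every
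color has probability at most $4/n$, and $\|\nu-\nu_0\|_\infty\le4/m$.

Two $n$-element subsets of $\Z_N$ share at least $n-r$ elements. So
$(x_1+x_2)\bmod N$, and therefore $t$, takes every value with probability at
least $(n-r)/n^2$. Both $\nu$ and $\nu_0$ give at least this much to each of
the $(1-o(1))n$ ordinary colors. Hence $\|\nu-\nu_0\|_1\le\frac12$.

Convolution with $\nu_0$ maps every distribution to $\nu_0$, so
$\nu^{*a}-\nu_0=(\nu-\nu_0)^{*a}$ for $a\ge1$. It follows that the sum of $a$
independent colors takes each value with a probability that is within
$2^{3-a}/m$ of $1/m$. Apply this with $a=p$. Apply it also with $a=p-15$, after
fixing the hats of $15$ exceptional blocks. A union bound over these blocks
gives
\[
\Pr(\text{winning})\ \ge\ \frac{1-2^{3-p}-2\binom p{15}\theta^{15}}{m}
\ \ge\ \frac{(1-O(p^{-5}))(1+2p^{-14/3})}{n}\ \ge\ \frac{1+p^{-5}}n,
\]
where we used \eqref{eq:m}.
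\end{proof}

\subsection{Locating the coalition}

Let
\[
Q=\lceil(n/p^4)^{1/3}\rceil,\qquad R=pQ,\qquad A=(p+1)^2+1,\qquad
L=\lfloor(n-40R)/A\rfloor,
\]
and put $h=AL$ and $k=n-h$. We have $Q\ge p$, $R=(1+o(1))(n/p)^{1/3}$,
$L\le n/p^2\le R^2Q$ and $L=(1-o(1))R^2Q$. Therefore
\[
40R\le k\le42R\le50(n/p)^{1/3},\qquad 2R^2\le L\le R^2Q.
\]
Cut the ring into $A$ \emph{arcs}. Every arc begins with a station and contains
exactly $L$ honest processors. In the direction of the ring, the arcs are
\[
P,\quad F_0,X_{0,p},\dots,X_{0,1},\quad F_1,X_{1,p},\dots,X_{1,1},\quad\dots,
\quad F_p,X_{p,p},\dots,X_{p,1}.
\]
Within an arc, the segments have lengths as equal as possible.
\begin{itemize}
\item The \emph{pump} $P$ and the \emph{central booster} $F_0$ have $R$
stations each. Their segments have length between $2R$ and $RQ$.
\item The \emph{local boosters} $F_1,\dots,F_p$ have $Q$ stations each. Their
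segments have length at most $R^2$.
\item Every arc $X_{b,q}$ has one station.
\end{itemize}
There are $2R+pQ+p(p+1)\le5R$ stations. Each is a single adversary, except that
one station also contains all the remaining adversaries, who only relay
messages. Rotate the layout so that the origin is an honest processor of
$X_{p,1}$, the arc just before the pump.

For an arc $U$, let $\sigma(U)$ be the sum of its secrets modulo $n$. The
\emph{head} of $U$ is the secret of its last honest processor. For
$1\le b,q\le p$, the hat of player $q$ in block $b$ is $\sigma(X_{b,q})$. These
hats are independent and uniform. Call an input \emph{winning} if its hats are
winning.

\subsection{The strategy}

We describe the execution on a winning input. Lemma~\ref{lem:local} shows that
the description amounts to local rules. On other inputs the stations apply the
same rules, and stop if a rule cannot be carried out.

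The \emph{data word} of station $j$ is $D_{j-1}D_{j-2}\cdots D_{j-\kappa}$. It
lists the $h$ honest secrets going backwards around the ring, and ends with
$D_j$. The station sends its data word with $k$ \emph{extra} letters inserted.
Its output is divided into $h$ \emph{frames}. Frame $t$ consists of zero or
more extra letters, followed by data letter $t$. Frame $h-l_j+1$ is the
\emph{closing frame}, and no later frame has extra letters.

By Lemma~\ref{lem:queue}, station $j+1$ then receives its own data word, with
the extra letters of frame $t$ placed just before data letter $t+l_j$. Those of
the closing frame arrive after all the data.

A \emph{boost} is a pair $(U,F)$ of an arc and a booster. Its purpose is to let
$\sigma(U)$ overtake the secrets of $U$ while they cross $F$. The coalition
performs the following boosts:
\begin{enumerate}
\item[(i)] $(P,F_0)$, and $(X_{0,q},F_0)$ for every $q$;
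\item[(ii)] $(X_{b,q},F_0)$ if $b\ge1$ and player $q$ of block $b$ is flagged;
\item[(iii)] $(X_{b,q},F_b)$ if $b\ge1$ and the color of block $b$ has type $q$.
\end{enumerate}
At most $15p+1$ boosts use $F_0$, and at most $14$ use a local booster. The
\emph{strength} of a boost is $z=Q$ in the first case and $z=R$ in the second.
Its \emph{deadline} is the number $T$ such that the secrets of $U$ occupy
positions $T-L+1,\dots,T$ in the data word of the first station of $F$. It is a
multiple of $L$, and $L\le T\le h-L$.

\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Hat Attack, strategy for electing $w$.} Frames are sent in order.
Unless a rule says to wait, frame $t$ is sent once $t$ data letters have
arrived. Extra letters that share a frame are sent in a fixed order.
\begin{enumerate}
\item \emph{Boost.} For a boost $(U,F)$ with deadline $T$, each station $j$ of
$F$ puts $\sigma(U)$ in frame $T-l_j$, except that the last station of $F$ uses
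frame $T-l_j+1$. The station waits for $T$ data letters before sending this
frame.
\item \emph{Carry.} For the same boost, each station after $F$, up to but not
including the last station of $U$, puts $\sigma(U)$ in the frame of the head of
$U$.
\item \emph{Pump.} Let $(T,z)$ range over the deadlines and strengths of all
the boosts, and over the additional pair $(h,R)$. For $0\le\rho<R$, the
$(\rho+1)$-st station $j$ of $P$ puts $z$ zeros in frame
$\min\{T-(R-\rho)z,\ h-l_j+1\}$.
\item \emph{Close.} Each station of a booster waits for all $h$ data letters
before sending its closing frame. Every station adds zeros to its closing frame
until it has used $k-1$ extra letters in total. It then adds one more extra
letter, chosen so that $Y_j$ has sum $w$. It terminates with output $w$ after
frame $h$.
\end{enumerate}
\end{minipage}}\medskip

The relaying adversaries output $w$ after $n$ letters. Rules 1--3 use only
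frames from $1$ to the closing frame. They give a station at most
\[
(15p+15)+(15p+1)Q+15R<40R\le k
\]
extra letters, so there is room for Rule 4.

\begin{lemma}\label{lem:local}
On a winning input, every station has the information needed to follow the
rules.
\end{lemma}
\begin{proof}
\emph{Deciding on boosts.} For each possible boost, the frame in which a
station would act is fixed in advance. We claim that the station can decide
whether the boost occurs from the data letters that precede this frame. Boosts
of kind (i) always occur, so let $U=X_{b,q}$ with $b\ge1$.

Consider a station $j$ of $F$ that is preceded within $F$ by $a$ honest
processors. It has the head of $U$ at position $T-L+a+1$. We have $a+l_j\le L$,
with equality only for the last station. So Rule 1 acts no earlier than the
frame of the head, and the same holds for Rule 2. For kind (ii), the secrets of
$X_{b,1},\dots,X_{b,q-1}$ precede the head at all these stations, and they
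determine whether the player is flagged. For kind (iii), the secrets of all the
other blocks precede the head. The color of block $b$ is minus the sum of their
colors, because the input is winning.

A pump station acts in a frame numbered at least $T-R^2>T-L$. For kind (ii), it
has the head of $U$ at a position at most $T-L$, and the same reasoning
applies. For kind (iii), $T\ge h-pL$. The last $(p+1)L$ letters of its data
word belong to $P$, $F_0$ and the arcs $X_{0,q'}$, so it has already seen every
hat. This proves the claim.

\emph{Recognizing extra letters.} By the claim, the number and roles of the
extra letters in frame $t$ of station $j$ are computed from its first $t-1$
data letters. Station $j+1$ receives these letters before the frame and repeats
the computation.

\emph{Knowing the boosted values.} The first station of $F$ computes
$\sigma(U)$ from its first $T$ data letters. Each later station of $F$ receives
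it just before data letter $T$. The station following $F$ receives it just
before data letter $T+1$, which is the head of $U$ there. By Rule 2, it arrives
just before the head at each further station, up to the last station of $U$.

\emph{Closing.} To choose its last extra letter, a station needs the sum of all
the secrets. At its closing frame it has received every secret outside its own
segment. A station of a booster has received the rest as well. A station of a
boosted arc $U$ has received the head of $U$, so it knows $\sigma(U)$, which
suffices. Any other station belongs to an arc $X_{b,q}$, $b\ge1$, that is not
boosted. It knows all the other hats and hence the color of block $b$. Its
player is not flagged, and the color does not have type $q$. By
Lemma~\ref{lem:guess}, exactly one value of $\sigma(X_{b,q})$ gives this color,
and the station uses that value.
\end{proof}

\begin{lemma}\label{lem:terminate}
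On a winning input, every station sends all $h$ frames.
\end{lemma}
\begin{proof}
Suppose that station $j$ has sent $t\ge0$ frames, containing $e$ extra letters.
By Lemma~\ref{lem:queue}, station $j+1$ eventually receives $t+e$ letters, of
which at most $e$ are extra. This has two consequences.
\begin{enumerate}
\item[(a)] Station $j+1$ receives at least $t$ data letters. If segment $j$
contains the origin and $t<h$, it receives at least $t+1$.
\item[(b)] If some frame $t'\le t$ contains at least $z$ extra letters, then
station $j+1$ receives at least $\min\{t+z,\ t'-1+l_j\}$ data letters. Indeed,
either none of these extra letters is among the $t+e$ letters received, or all
the $t'-1+l_j$ data letters that precede them are.
\end{enumerate}
Pump stations never wait. Fix a pair $(T,z)$ of Rule 3 and let
$t_\rho=T-(R-\rho)z$. If the $(\rho+1)$-st pump station $j$ receives $t_\rho$
data letters, then by (b) the next station receives at least
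$\min\{t_\rho+z,\ t_\rho-1+l_j,\ h\}=t_{\rho+1}$ data letters, since
$l_j\ge2R>z$. Hence:
\begin{enumerate}
\item[(c)] If the first pump station receives $T-Rz$ data letters, then the
station after the pump receives $T$ data letters.
\end{enumerate}
Suppose a station waits at frame $t$ for $T$ data letters. The bounds on the
segment lengths show that $T-Rz\le t\le T$ for a pair $(T,z)$ of Rule 3. As
$Rz<L$, the number $T$ is the least multiple of $L$ that is at least $t$.
Consequently, whenever $T$ is a multiple of $L$, any station that receives $T$
data letters sends $T$ frames.

We now show by induction on $t\le h$ that every station eventually sends $t$
frames. Assume this for $t-1$. The origin lies just before the pump, so by (a)
all pump stations send $t$ frames. If no station waits at frame $t$, then (a)
carries this around the ring. Otherwise some station waits there for $T$ data
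letters, where $T-Rz\le t\le T$. By (c), the station after the pump receives
$T$ data letters. By (a) and the previous paragraph, every station outside the
pump then sends $T\ge t$ frames.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attack}]
By Lemmas~\ref{lem:local} and~\ref{lem:terminate}, on a winning input every
$Y_j$ has length $h+k=n$, ends with $D_j$, and has sum $w$. By
Lemma~\ref{lem:queue} the outcome is $w$. Lemma~\ref{lem:win} gives the
probability.
\end{proof}

\noindent\textbf{Remark.} On an input that is not winning, the attack may cause
a failure. The utility that witnesses Corollary~\ref{cor:attack} is the
indicator of $w$, as in the proof of \cite[Lemma 2.4]{YM}. We make no claim
that this attack benefits agents who place substantial value on other leaders.

\section{Resilience Results for \ALEAD}\label{sec:resilience}

The first theorem shows that the coalition in Corollary~\ref{cor:attack} has
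the smallest possible order. The second limits the damage that larger
coalitions can do. Both are stated for $k-1$ adversaries because the proof adds
the origin to the coalition.

\begin{theorem}\label{thm:negligible}
If $2\le k\le\frac18n^{2/7}$, then
$\bias(n,k-1)\le n^{-n/(36k^{5/2})}\le n^{-5n^{2/7}}$.
\end{theorem}

\begin{theorem}\label{thm:relative}
If $2\le k\le\frac17n^{1/3}$, then $\bias(n,k-1)\le301k^3/n^2<1/n$.
\end{theorem}

By Lemma~\ref{lem:utility}, \ALEAD{} is $\epsilon$-$(k-1)$-resilient with
$\epsilon=n^{1-5n^{2/7}}$ in the first range, and with $\epsilon=301k^3/n$ in
the second.

The complete proofs are in Appendix~\ref{app:resilience}. They rest on three
observations, which involve a parameter $s\ge k$. First, a station that sends
more than it has received produces a compressible word. Compression along any
chain of stations can save at most $s$ letters, except with probability
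$n^{4k-s}$. This gives every station a budget of $s$ that is never replenished.

Second, information can overtake secrets only at a station that lags behind,
and such a lag must be paid for by recent spending from the budgets. It follows
that the long segments whose information gains half their length have total
length at most $10k^2s$. Theorem~\ref{thm:relative} then follows by double
counting.

Third, a single station advances information by at most $ks$ positions. So for
a long segment, the last $n/(8k^2s)$ stations on its way around the ring cannot
make up for a slow start. For $s\le n/(32k^{5/2})$, some stretch with at most
that many stations has long segments of total length more than $10k^2s$. The
foremost slow segment of this stretch must guess, and it can be identified
without looking at the secret that it guesses. This gives
Theorem~\ref{thm:negligible}.

\medskip\noindent\textbf{Remark.} Like the resilience theorem of \cite{YM},
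Theorem~\ref{thm:negligible} allows an exponentially small error. We do not
determine the largest $k$ for which the bias is exactly zero.

\appendix
\section{Full Resilience Proof for \ALEAD}\label{app:resilience}

\subsection{Preliminaries and notation}

Let $2\le k\le\frac17n^{1/3}$. By adding processors that behave honestly, we
may assume that the coalition has exactly $k$ members and contains the origin.
By fixing its random choices, we may assume that the deviation is
deterministic. Fix an integer $s$ with
\[
k\le s\le n/(8k^2).
\]

An input is \emph{valid} if its outcome is not $\FAIL$. All the quantities
below refer to a valid input. Let $Z_j$ be the word received by station $j$. It
consists of the first $n$ letters of $D_{j-1}Y_{j-1}$. For $0\le t\le n$, let
$f_j(t)$ be the number of letters of $Y_j$ that station $j$ sends in response
to the first $t$ letters of $Z_j$. The function $f_j$ is nondecreasing. The
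first $t$ letters of $Z_j$ determine both $f_j(t)$ and the first $f_j(t)$
letters of $Y_j$.

The following lemma is from \cite{YM}.

\begin{lemma}\label{lem:injective}
For every $j$, a valid input is determined by $Y_j$.
\end{lemma}
\begin{proof}
The word $Y_j$ ends with $D_j$. So it determines $D_j$, then $Z_{j+1}$, and
then $Y_{j+1}$. Continue around the ring.
\end{proof}

\subsection{The budget of a station}

\begin{definition}
For an integer $t\le n$, a \emph{trace} from $(j,t)$ is a sequence
$(v_0,u_0),\dots,(v_q,u_q)$ of pairs of integers in $[0,n]$ such that
\[
v_0\le t,\qquad v_a\le f_{j-a}(u_a)\ \ (0\le a\le q),\qquad
v_{a+1}\le u_a-l_{j-a-1}\ \ (0\le a<q).
\]
Its \emph{saving} is $\sum_a(v_a-u_a)$. We also allow the empty trace, with
saving $0$. Let $e_j(t)$ be the largest saving of a trace from $(j,t)$. A valid
input is \emph{typical} if $e_j(n)\le s$ for all $j$.
\end{definition}

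A saving is at most $n$, because $v_{a+1}\le u_a$. The function $e_j$ is
nonnegative, nondecreasing, and zero for $t<0$. Putting the pair $(f_j(u),u)$
in front of a trace from $(j-1,u-l_{j-1})$ shows that, for $0\le u\le n$,
\begin{equation}\label{eq:flow}
f_j(u)-u\ \le\ e_j(f_j(u))-e_{j-1}(u-l_{j-1}).
\end{equation}

\begin{lemma}\label{lem:typical}
The probability that the input is valid but not typical is at most $n^{4k-s}$.
\end{lemma}
\begin{proof}
Given $j$ and a nonempty trace from $(j,n)$, we describe $Y_j$ as follows.
Specify the first $u_q$ letters of $Z_{j-q}$. They give the first $v_q$ letters
of $Y_{j-q}$. These occur at known positions among the first $u_{q-1}$ letters
of $Z_{j-q+1}$. Specify the other $u_{q-1}-v_q$ of those letters, and continue
in the same way until the first $v_0$ letters of $Y_j$ are known. Finally,
specify the rest of $Y_j$. The number of letters specified is
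\[
u_q+\sum_{a<q}(u_a-v_{a+1})+(n-v_0)\ =\ n-\text{saving}.
\]
If $q\ge\kappa$, the sum over $a$ is at least $l_1+\dots+l_\kappa=n-k$, so the
saving is at most $k$. Thus a trace with saving above $s$ has at most $k$
pairs. There are at most $k^2(n+1)^{2k}\le n^{3k+1}$ choices for $j$ and such a
sequence of pairs. By Lemma~\ref{lem:injective}, each choice accounts for at
most $n^{n-s-1}$ valid inputs. There are $n^{n-k}$ inputs in all.
\end{proof}

For an interval of integers $J=[a,b]\subseteq[0,n]$, define
\[
g(J)=s+\sum_{c=1}^{\kappa}\big(e_c(b)-e_c(a-l_c)\big).
\]
The next lemma bounds the lag of a station, first crudely and then in terms of
recent spending.

\begin{lemma}\label{lem:lag}
For a typical input, every station $j$ and every $0\le t\le n$:
\begin{enumerate}
\item $f_j(t)\ge t-ks$.
\item If $t$ and $t-g(J)$ both lie in $J$, then $f_j(t)\ge t-g(J)$.
\end{enumerate}
\end{lemma}
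\begin{proof}
Suppose that $f_j(t)\le t'<t$. Define $S_0=t'$ and $S_c=f_{j+c}(S_{c-1})$ for
$1\le c<\kappa$. We claim that $S_{\kappa-1}>t$. Assume otherwise, and consider
the first moment at which some station $j+c$, $0\le c<\kappa$, sends letter
number $S_c+1$ of $Y_{j+c}$. Such a moment exists because $S_0<n$. No segment
contains the origin, so a station has never received more letters than the
previous station has sent. Hence our station has received at most $S_{c-1}$
letters if $c\ge1$, and at most $S_{\kappa-1}\le t$ letters if $c=0$. In
response it sends at most $S_c$ letters, a contradiction.

By \eqref{eq:flow}, $S_c-S_{c-1}\le s$. So $t-t'<ks$, which proves the first
part.

If the second part fails, take $t'=t-g(J)$. Let $c_1$ be the first index with
$S_{c_1}>t$, and let $c_0$ be the last index before $c_1$ with $S_{c_0}\le t'$.
For $c_0<c<c_1$ we have $S_c\in J$. Summing \eqref{eq:flow} over the stations
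$j+c_0+1,\dots,j+c_1$ gives
\[
g(J)<S_{c_1}-S_{c_0}\le e_{j+c_1}(S_{c_1})
+\sum_{c_0<c<c_1}\big(e_{j+c}(S_c)-e_{j+c}(S_c-l_{j+c})\big)\le g(J),
\]
a contradiction.
\end{proof}

\subsection{Following one secret around the ring}

In this appendix, the \emph{hat} of segment $i$ is the last letter of $D_i$.
For $i<j\le i+\kappa$, define $u_{i,j}$ and $t_{i,j}$ by
\[
u_{i,i+1}=l_i-1,\qquad u_{i,j+1}=\min\{n,\ f_j(u_{i,j})+l_j\},\qquad
t_{i,j}=l_i+\dots+l_{j-1}-1 .
\]
The first $u_{i,j}$ letters received by station $j$ are not influenced by this
hat, as the next lemma shows. The number $t_{i,j}$ is the value that $u_{i,j}$
would take if every station answered each letter with exactly one letter.

\begin{lemma}\label{lem:causal}
Let $i<j\le i+\kappa$. Suppose that two valid inputs agree on
$D_{i+1},\dots,D_{j-1}$, and on $D_i$ except possibly for its hat. Then they
have the same $u_{i,j}$ and the same first $u_{i,j}$ letters of $Z_j$.
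\end{lemma}
\begin{proof}
For $j=i+1$, these letters are $D_i$ without its hat. The first $u_{i,j}$
letters of $Z_j$ determine $f_j(u_{i,j})$ and that many letters of $Y_j$.
Together with $D_j$, they determine $u_{i,j+1}$ and that many letters of
$Z_{j+1}$. The claim follows by induction.
\end{proof}

\begin{definition}
Segment $i$ is \emph{long} if $l_i\ge n/(2k)$. On a given valid input, it is
\emph{slow at $j$} if $u_{i,j}\ge t_{i,j}-l_i/2$, and it is \emph{blind} if
$f_i(u_{i,i+\kappa})\ge n-l_i$.
\end{definition}

The long segments have total length $H\ge n-k-n/2\ge n/3$.

\begin{lemma}\label{lem:blind}
Suppose that two inputs have outcome $w\in\Z_n$ and agree outside the hat of
segment $i$. If segment $i$ is blind on one of them, then they are equal.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:causal} with $j=i+\kappa$, the first $n-l_i$ letters of $Y_i$
are the same on both inputs. The remaining letters are $D_i$. So the two words
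agree except possibly for the hat, and both have sum $w$.
\end{proof}

\begin{lemma}\label{lem:fast}
On a typical input, the long segments $i$ that fail to be slow at some
$j\in\{i+1,\dots,i+\kappa\}$ have total length at most $10k^2s$.
\end{lemma}
\begin{proof}
Let $J_{i,j}=[t_{i,j}-l_i+1,\ t_{i,j}]$ and
$\Gamma_i=\sum_{j=i+1}^{i+\kappa}g(J_{i,j})$.

Suppose that segment $i$ is long and $\Gamma_i\le l_i/2$. Put
$y_j=t_{i,j}-\sum_{i<j'<j}g(J_{i,j'})$. We show by induction that
$u_{i,j}\ge y_j$, so that the segment is slow at every $j$. Equality holds for
$j=i+1$. Both $y_j$ and $y_j-g(J_{i,j})$ lie between $t_{i,j}-l_i/2$ and
$t_{i,j}$, and hence in $J_{i,j}$. By Lemma~\ref{lem:lag},
\[
f_j(u_{i,j})+l_j\ \ge\ f_j(y_j)+l_j\ \ge\ y_j-g(J_{i,j})+l_j\ =\ y_{j+1}.
\]
Since $y_{j+1}\le n$, this completes the induction.

Every segment counted in the lemma therefore has $l_i<2\Gamma_i$. It remains to
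show that the sum of $\Gamma_i$ over the long segments is at most $5k^2s$.

Fix a station $j$. The intervals $J_{i,j}$ for $j-\kappa\le i<j$ are disjoint,
and those of long segments contain at least $n/(2k)$ integers each. The
function $e_c$ is a sum of at most $s$ unit steps. A step between $y-1$ and $y$
contributes to $e_c(b)-e_c(a-l_c)$ exactly when $[a,b]$ meets $[y,y+l_c-1]$.
This happens for at most $2+2kl_c/n$ of the intervals of long segments. So
\[
\sum_{i\text{ long}}g(J_{i,j})\ \le\ ks+s\sum_{c=1}^\kappa(2+2kl_c/n)\ \le\ 5ks .
\]
Summing over the at most $k$ stations finishes the proof.
\end{proof}

Let $\mu=\lfloor n/(8k^2s)\rfloor$. Then $\mu\ge1$, and so
$\mu\ge n/(16k^2s)$.

\begin{lemma}\label{lem:late}
On a typical input, if a long segment $i$ is slow at some $j>i+\kappa-\mu$,
then it is blind.
\end{lemma}
\begin{proof}
Apply the first part of Lemma~\ref{lem:lag} at the stations $j,\dots,i+\kappa$.
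There are at most $\mu$ of them, so
\[
f_i(u_{i,i+\kappa})\ \ge\ t_{i,i+\kappa}-l_i/2-\mu ks
\ =\ n-l_i/2-(k+1+\mu ks).
\]
Finally, $k+1+\mu ks\le2\mu ks\le n/(4k)\le l_i/2$.
\end{proof}

\subsection{Proofs of the resilience theorems}

Fix $w\in\Z_n$, and let $W$ be the set of typical inputs with outcome $w$. By
Lemma~\ref{lem:typical},
\begin{equation}\label{eq:total}
\Pr(\mathit{outcome}=w)\ \le\ \Pr(W)+n^{4k-s}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:negligible}]
Take $s=\lfloor n/(32k^{5/2})\rfloor$. The bound on $k$ gives
$n/(32k^{5/2})\ge45k$. Hence $k\le s\le n/(8k^2)$ and
\[
s-4k\ \ge\ n/(36k^{5/2})\ \ge\ 5n^{2/7}.
\]
By \eqref{eq:total}, it suffices to prove that $\Pr(W)\le1/n$.

Let $d=\min(\mu,\kappa)$. By averaging over rotations, we can number the
stations so that the long segments among $1,\dots,d$ have total length at least
\[
\frac{Hd}{\kappa}\ \ge\ \min\Big\{\frac n3,\ \frac{n^2}{48k^3s}\Big\}\ >\ 10k^2s .
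\]
The last inequality uses $k^2s\le n/32$ and $n^2\ge1024k^5s^2$. This numbering
does not depend on the input.

Let $x\in W$. By Lemma~\ref{lem:fast}, some long segment in $\{1,\dots,d\}$ is
slow at $\kappa+1$. Let $i(x)$ be the largest such index. Since $i(x)\le\mu$,
Lemma~\ref{lem:late} shows that segment $i(x)$ is blind on $x$. Let $\ell(x)$
be the set of the $n$ inputs that agree with $x$ outside the hat of segment
$i(x)$.

We claim that the sets $\ell(x)$, $x\in W$, are pairwise disjoint. Suppose that
$\ell(x)$ meets $\ell(x')$, and that $i=i(x)\ge i(x')$. Then $x$ and $x'$ agree
outside the hats of segments $i(x')$ and $i$. In particular, they agree on
$D_{i+1},\dots,D_\kappa$, and on $D_i$ except possibly for its hat. By
Lemma~\ref{lem:causal}, they have the same $u_{i,\kappa+1}$. So segment $i$ is
slow at $\kappa+1$ on $x'$ as well, and $i(x')=i$ by maximality. Now
Lemma~\ref{lem:blind} gives $x=x'$.

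Therefore $n|W|\le n^h$, that is, $\Pr(W)\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relative}]
Take $s=5k$, which is at most $n/(8k^2)$. By Lemmas~\ref{lem:fast}
and~\ref{lem:late}, on every $x\in W$ the blind long segments have total length
at least $H-50k^3$. By Lemma~\ref{lem:blind}, for each $i$ the probability that
the outcome is $w$ and segment $i$ is blind is at most $1/n$. Multiplying by
$l_i$ and summing over the long segments gives $(H-50k^3)\Pr(W)\le H/n$. Since
$H\ge n/3$ and $150k^3/n<\frac12$,
\[
\Pr(W)\ \le\ \frac1n\cdot\frac1{1-150k^3/n}\ \le\ \frac1n+\frac{300k^3}{n^2}.
\]
The error term in \eqref{eq:total} is $n^{-k}\le n^{-2}$.
\end{proof}

\end{document}
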